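# On Efficient Exploration in Reinforcement Learning by Approximate Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ψ-learning is the model free algorithm which Rawlik, Toussaint and Vijayakumar obtained from the inference view of stochastic optimal control. Its online form explores only by sampling from its own Boltzmann policy, a strategy widely held to need exponential time on hard problems. We prove that, with positive costs and an annealed temperature, it learns every finite problem in polynomial time. It needs no visit counts, uncertainty bonuses, importance weights or ergodicity assumptions. With $N$ state-control pairs and effective horizon $H$, its regret is $\tilde O((NH^2)^{1/3}T^{2/3})$ for all $T\ge NH^2$. The bound persists when the problem drifts slowly, and on that class it is minimax optimal in $N$, $H$ and $T$ up to logarithms. Under slower cooling, only polylogarithmically many suboptimal controls are applied in a fixed discounted problem.**

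## I. Introduction

The treatment of *stochastic optimal control* (SOC) as inference leads to *reinforcement learning* (RL) algorithms whose policies are Boltzmann distributions. An early example is the Ψ-learning of Rawlik, Toussaint and Vijayakumar [1], closely related to dynamic policy programming [2]. In [1] the underlying exact iteration is analysed, and a Gridworld experiment shows that learning is faster when controls are drawn from the current policy. No guarantee is given for this online algorithm.

Later work gives reasons to doubt that a good guarantee exists. The inference view has been criticised for ignoring the learner's uncertainty, and hence for exploring poorly [3]. Boltzmann exploration on empirical means is already problematic for bandits [4], and softmax policy gradients can take exponential time [5]. The established efficient model free methods keep track of how often each control has been tried [6, 7, 8].

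We show that online Ψ-learning explores efficiently without such information. The update of [1] is left unchanged. Costs are kept above a positive constant, and the learning rate and temperature depend on time alone. We obtain polynomial regret in every finite problem, almost sure convergence of the average regret under a schedule with no free parameters, and a polylogarithmic bound on the number of errors. We know of no earlier worst case polynomial guarantee, in stochastic problems, for model free Boltzmann learning without counts or bonuses.

The regret bound is optimal for problems which may drift. For a fixed problem, methods with counts achieve regret of order $\sqrt T$ [7, 8], and we do not match that rate.

## II. Preliminaries

### A. Stochastic Optimal Control

Let $\mathbb X$ and $\mathbb U$ be finite, let $N=|\mathbb X||\mathbb U|$, and let $\gamma\in[0,1]$. At step $t=1,2,\dots$ the learner applies $u_t$ in state $x_t$. It observes a cost $c_t\in[1,2]$ and a successor $y_t\in\mathbb X\cup\{\dagger\}$. If $y_t=\dagger$, an episode ends and $x_{t+1}$ is arbitrary. Otherwise $x_{t+1}=y_t$. All value functions are zero at $\dagger$. We write $\mathbb E_t$ for expectation given everything that happens before $u_t$ is drawn.

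In a *Markov decision process* (MDP), the optimal cost function satisfies

$$Q(x_t,u)=\mathbb E_t[c_t+\gamma J(y_t)\mid u_t=u],\qquad J(x)=\min_uQ(x,u).$$

We fix $H$ such that $1\le Q\le H-2$, and put $n=NH^2$. This covers three standard cases:

- discounted problems, with $H=2+2/(1-\gamma)$;
- finite horizon problems, with the stage included in the state;
- shortest path problems such as the Gridworld of [1], run until the target is reached.

In the first two cases, costs in $[0,1]$ can be moved to $[1,2]$ without changing the problem.

The loss at step $t$ and the *regret* are

$$\Delta_t=Q(x_t,u_t)-J(x_t),\qquad R_T=\sum_{t\le T}\Delta_t .$$

The expected discounted sum of the losses until termination is the learner's excess cost over the optimum. We also allow step $t$ to follow its own MDP, fixed in advance. In that case $\Delta_t$ is defined by the optimal function $Q_t$ of that MDP.

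### B. Online Ψ-Learning

The algorithm stores one table $\Psi_t$. With $\bar\Psi_t(x)=\log\sum_u e^{\Psi_t(x,u)}$ and $\bar\Psi_t(\dagger)=0$, it draws $u_t$ from

$$\pi_t(u|x_t)=\exp\{\Psi_t(x_t,u)-\bar\Psi_t(x_t)\}$$

and changes the single entry

$$\Psi_{t+1}(x_t,u_t)=\Psi_t(x_t,u_t)+\alpha_t\left[-\eta_tc_t+\gamma\bar\Psi_t(y_t)-\bar\Psi_t(x_t)\right].\tag{1}$$

This is update (23) of [1], with task likelihood $e^{-\eta_tc_t}$. The table is not rescaled when $\eta_t$ changes.

Unless stated otherwise, $\Psi_1=-\log|\mathbb U|$. Given $\delta\in(0,1)$ and any sequence $1\le m_1\le m_2\le\cdots$, we set

$$L_t=6+\log\frac{Nt^2}{\delta},\qquad \eta_t=m_tL_t,\qquad \alpha_t=\frac1{H\eta_t^2},\qquad \lambda_t=\eta_t+2L_t .\tag{2}$$

The scale $\lambda_t$ is used only in the analysis.

### C. General Comparison

Our basic result does not require the environment to be Markov. Call a deterministic sequence $Q_t:\mathbb X\times\mathbb U\to[1,H-2]$, with $J_t=\min_uQ_t$, a *comparator* if $\lambda_tQ_t$ is entrywise non decreasing in $t$ and

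$$\mathbb E_t[c_t+\gamma J_t(y_t)\mid u_t=u]\le Q_t(x_t,u)\quad\text{for all }t,u.\tag{3}$$

Its realised regret is

$$D_T=\sum_{t\le T}\left[c_t+\gamma J_t(y_t)-J_t(x_t)\right].$$

For fixed $J$ and $\gamma=1$, the value of $D_T$ at the end of an episode is the total cost paid, less the sum of $J$ over the starting states.

**Theorem 1.** *Run (1) with the schedule (2), and fix any comparator. With probability at least $1-\delta/2$, for all $T$,*

$$D_T\le 2n\eta_T^2+5\sum_{t\le T}\frac1{m_t}.$$

Proof: Supplementary Material, 1.1. ■

## III. Exploration by Annealing

Theorem 1 rests on two lemmas, which hold for general deterministic schedules and initial tables. The first shows that no control ever comes to look much worse than it is.

**Lemma 2.** *Let $\alpha_t\in(0,1]$ be non increasing, and let $\eta_t,L_t\ge0$ and $\lambda_t>0$ satisfy*

$$\eta_t+L_t\le\frac{\lambda_t}{1+H\alpha_t\lambda_t}.\tag{4}$$

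*For any comparator, $-\Psi_t\le\lambda_tQ_t$ holds for all $t$, except with probability at most*

$$\sum_{x,u}\exp\left\{-\Psi_1(x,u)-\frac{\lambda_1}{1+\alpha_1\lambda_1}\right\}+|\mathbb U|\sum_{t\ge1}e^{-L_t}.\tag{5}$$

Proof: Supplementary Material, 1.1. ■

The proof follows $e^{-\Psi}$. An entry is updated with probability $e^{\Psi-\bar\Psi}$, so the expected increment of $e^{-\Psi}$ depends on the table only through $\bar\Psi$. The sampling probability cancels, however small it is. What remains is controlled by a risk averse Bellman inequality.

The second lemma charges the regret to the growth of the table.

**Lemma 3.** *In the setting of Lemma 2, suppose also that $\bar\Psi_1\le0$, that $\lambda_t$ is non decreasing, and that $\alpha_t\lambda_t$ is non increasing. On the event that $-\Psi_t\le\lambda_tQ_t$ for all $t$,*

$$D_T\le\frac{NH}{\alpha_T}+\sum_{t\le T}\left[2\Big(1-\frac{\eta_t}{\lambda_t}\Big)+H\alpha_t\right]+H\Big(2+\log\frac{\lambda_T}{\lambda_1}\Big).$$

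Proof: Supplementary Material, 1.1. ■

### A. Polynomial Cooling - Regret

Say that a sequence of MDPs *drifts slowly* if $1\le Q_t\le H-2$ and

$$\|\log Q_{t+1}-\log Q_t\|_\infty\le\frac1{10(t+n)}.\tag{6}$$

This includes every fixed MDP with $Q\le H-2$. It allows the optimal costs to change by a constant factor each time $t+n$ doubles, and the optimal policy to change many times in between.

**Theorem 4.** *In a fixed MDP, any schedule (2) gives, with probability at least $1-\delta$, for all $T$,*

$$R_T\le3n\eta_T^2+6\sum_{t\le T}\frac1{m_t}.\tag{7}$$

*For $m_t=(1+t/n)^{1/3}$, the same holds in every slowly drifting sequence of MDPs, and yields*

$$R_T\le4L_T^2\,n^{1/3}(T+n)^{2/3}.\tag{8}$$

Proof: Supplementary Material, 1.2. ■

Thus the average loss falls below $\epsilon\le1$ after $\tilde O(NH^2/\epsilon^3)$ steps. No mixing time, reachability probability or action gap enters the bound.

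*1) Convergence Analysis:* Convergence requires neither tuning nor an optimistic initial table. The initial policy may give the optimal controls arbitrarily small positive probability.

**Theorem 5.** *Consider a fixed MDP with $\gamma<1$. Run (1) from any table with $\bar\Psi_1\le0$, using $\alpha_t=t^{-2/3}$ and $\eta_t=t^{1/3}$. Then almost surely $R_T=O(T^{2/3}\log T)$.*

Proof: Supplementary Material, 1.3. ■

### B. Logarithmic Cooling - Number of Errors

With slower cooling, errors of any fixed size become extremely rare.

**Theorem 6.** *Consider a fixed MDP with $\gamma<1$, and let $\kappa=(6+\sqrt H)/(1-\gamma)$. Under any schedule (2), with probability at least $1-\delta$, for all $T$,*

$$\#\{t\le T:\ \Delta_t\ge2\kappa/m_t\}\le n\eta_T^3 .$$

Proof: Supplementary Material, 1.4. ■

For $\epsilon\le1$, the constant choice $m_t=2\kappa/\epsilon$ gives at most $n(2\kappa L_T/\epsilon)^3$ controls with loss $\epsilon$ or more.

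For $m_t=\log L_t$, the threshold eventually falls below the smallest positive action gap. The total number of suboptimal controls is then at most a problem dependent constant plus $n(L_T\log L_T)^3$. The gap need not be known.

### C. Minimax Optimality

Up to the factor $L_T^2$, no algorithm improves on (8), whatever its memory or computation.

**Theorem 7.** *Let $|\mathbb U|\ge2$, $H\ge12$ and $T\ge n$. For every learning algorithm there is a slowly drifting sequence of MDPs, with $\gamma=1$ and unit costs, on which*

$$\mathbb E R_T\ge\frac{n^{1/3}T^{2/3}}{720}.$$

Proof: Supplementary Material, 1.5. ■

### D. Relation to Previous Work

*1) KL Regularised Value Iteration:* Dynamic policy programming [2] and mirror descent value iteration [9] have finite sample guarantees, the latter minimax optimal at high accuracy. These guarantees assume that every state-control pair can be sampled at will, which removes the need to explore.

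*2) Boltzmann Exploration:* Logarithmic cooling is known to give asymptotic convergence in communicating MDPs [10]. Finite time results for on-policy Q-learning, such as [11], rely on irreducibility. The negative results of [3, 4, 5] concern other updates. In (1), an unused entry stays fixed while the cost scale $\eta_t$ grows, so neglected controls become attractive again. The backup carries this attraction to earlier states.

*3) Optimism:* Penalising every action makes zero initialised Q-learning polynomial in deterministic domains [12]. The accounting in Lemma 3 descends from that argument. For stochastic problems, [13] proves convergence from very large initial values, and [14] obtains polynomial bounds from an optimistic learned model. The model free methods [6, 7, 8] use counts, together with bonuses or randomised ensembles.

*4) Drifting Problems:* The rate $T^{2/3}$ is familiar from bandits [15] and episodic MDPs [16] with a variation budget, where it is attained by restarting. Our drift class is different, and (1) needs no restarts. Theorem 7 adapts the block construction of [15].

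*5) Reciprocal Potentials:* The reciprocal of the probability of the best arm has been used to analyse gradient bandit algorithms [17]. Lemma 2 combines this idea with a form of Khas'minskii's exponential moment bound, which allows it to pass through bootstrapped updates.

## IV. Continuous States and Controls

Since (3) is an inequality and allows dependence on the history, Theorem 1 also applies to piecewise constant representations. Consider an MDP with general state and control spaces, optimal functions $Q^*$ and $J^*$, and state $s_t$. The learner sees a cell $x_t=\phi(s_t)\in\mathbb X$ and uses a finite set $\mathbb U$ of controls. Regret is measured in the original MDP.

**Corollary 8.** *Let $\zeta\le1/4$. Suppose some $q:\mathbb X\times\mathbb U\to[1,(H-2)/2]$, with $j=\min_uq$, satisfies*

$$|Q^*(s,u)-q(\phi(s),u)|\le\zeta,\qquad |J^*(s)-j(\phi(s))|\le\zeta$$

*for all $s$ and all $u\in\mathbb U$. Then (7) holds with $6\zeta T$ added to its right hand side.*

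Proof: Supplementary Material, 1.6. ■

The representation error thus enters the loss per step with no horizon factor. A guarantee of this kind was obtained for Q-learning with bonuses in [18].

## V. Conclusion

The online algorithm of [1] solves the exploration problem in polynomial time, using only positive costs and a global annealing schedule. It is minimax optimal, up to logarithms, on slowly drifting problems. Whether some schedule gives regret $\mathrm{poly}(N,H)\sqrt T$ on fixed problems remains open, as does the case of overlapping basis functions.

---

# Supplementary Material

## 1 Proofs of the Results in the Main Text

Throughout, write

$$W_t=-\Psi_t,\qquad w_t=-\bar\Psi_t,\qquad d_t=\eta_tc_t+\gamma w_t(y_t)-w_t(x_t).$$

The update adds $\alpha_td_t$ to $W_t(x_t,u_t)$. We have $w_t(x)\le\min_uW_t(x,u)$ and $\pi_t(u|x)=e^{w_t(x)-W_t(x,u)}$. Under (2),

$$Ne^{-L_1}+N\sum_{t\ge1}e^{-L_t}=e^{-6}\delta\,(1+\pi^2/6)<\delta/100.\tag{9}$$

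### 1.1 Proof of the General Comparison (cf. II-C & III)

**Proof of Lemma 2.** Define the barrier

$$B_t(x,u)=\frac1{\alpha_t}\log\big(1+\alpha_t\lambda_tQ_t(x,u)\big),\qquad b_t(x)=\min_uB_t(x,u),\qquad b_t(\dagger)=0.$$

The function $\alpha^{-1}\log(1+\alpha z)$ increases with $z$ and decreases with $\alpha$. Hence $B_t$ is non decreasing in $t$. As $Q_t\ge1$,

$$\frac{\lambda_t}{1+\alpha_t\lambda_t}\le B_t\le\lambda_tQ_t.\tag{10}$$

Fix $t$ and drop it from the notation. Put $k=\alpha\lambda$ and $z=\gamma J(y)$. By concavity,

$$\alpha\gamma b(y)=\gamma\log(1+kJ(y))\le\log(1+kz).$$

Since $z+c\le H$ and $c\ge1$, condition (4) gives

$$\log(1+k(z+c))-\log(1+kz)\ge\frac{kc}{1+kH}\ge\alpha(\eta c+L).$$

Together these give $e^{\alpha(\eta c+L+\gamma b(y))}\le1+k(c+\gamma J(y))$. Taking expectations and using (3), we obtain

$$\mathbb E_t\big[e^{\alpha(\eta c+\gamma b(y))}\mid u_t=u\big]\le e^{\alpha(B(x_t,u)-L)}.\tag{11}$$

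Let $\tau$ be the first time at which some entry of $W_t$ exceeds $B_t$. For $t<\tau$ we have $w_t\le b_t$. Fix a control $u$ and put

$$\rho=\pi_t(u|x_t)\,e^{W_t(x_t,u)-B_t(x_t,u)}=e^{w_t(x_t)-B_t(x_t,u)}.$$

By (11), $\mathbb E_t[e^{\alpha d_t}\mid u_t=u]\le(e^{-L}/\rho)^\alpha$. At the entry $(x_t,u)$, therefore,

$$\mathbb E_t\,e^{W_{t+1}-B_t}-e^{W_t-B_t}=\rho\left(\mathbb E_t[e^{\alpha d_t}\mid u_t=u]-1\right)\le\rho^{1-\alpha}e^{-\alpha L}-\rho\le\alpha e^{-L}.$$

The last step is the weighted arithmetic-geometric mean inequality.

Entries at other states do not change, and $B_{t+1}\ge B_t$. Thus $Z_t=\sum_{x,u}e^{W_t-B_t}$ satisfies

$$\mathbb E_tZ_{t+1}\le Z_t+|\mathbb U|e^{-L_t}\quad\text{for }t<\tau .$$

Since $Z_\tau>1$, Lemma 10 and (10) complete the proof. ■

**Proof of Lemma 3.** By Lemma 9 and the hypothesis, $0\le w_t\le\lambda_tJ_t$. Hence

$$\sigma_t:=J_t-w_t/\lambda_t\in[0,H],\qquad d_t\le\lambda_tH .$$

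Each term of $D_T$ can be written as

$$c_t+\gamma J_t(y_t)-J_t(x_t)=\frac{d_t}{\lambda_t}+\Big(1-\frac{\eta_t}{\lambda_t}\Big)c_t+\big[\gamma\sigma_t(y_t)-\sigma_t(x_t)\big].\tag{12}$$

For the first part of (12), let $F_t=\sum_{x,u}W_t(x,u)\ge0$. Then $d_t/\lambda_t=(F_{t+1}-F_t)/(\alpha_t\lambda_t)$. As $1/(\alpha_t\lambda_t)$ is non decreasing, summation by parts gives

$$\sum_{t\le T}\frac{d_t}{\lambda_t}\le\frac{F_{T+1}}{\alpha_T\lambda_T}=\frac{F_T+\alpha_Td_T}{\alpha_T\lambda_T}\le\frac{NH}{\alpha_T}+H .$$

The second part is at most $2(1-\eta_t/\lambda_t)$.

For the third part, Lemma 9 gives $w_{t+1}\le w_t+\alpha_t\lambda_tH$. Since $\lambda_tJ_t$ is non decreasing,

$$\lambda_{t+1}\sigma_{t+1}\ge\lambda_t\sigma_t-\alpha_t\lambda_tH.\tag{13}$$

It follows that

$$\gamma\sigma_t(y_t)-\sigma_{t+1}(x_{t+1})\le H\Big(1-\frac{\lambda_t}{\lambda_{t+1}}\Big)+H\alpha_t\le H\log\frac{\lambda_{t+1}}{\lambda_t}+H\alpha_t .$$

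This also holds when $y_t=\dagger$, as the left hand side is then non positive. Summing over $t<T$, and bounding the remaining term $\gamma\sigma_T(y_T)-\sigma_1(x_1)$ by $H$, proves the lemma. ■

**Proof of Theorem 1.** Under (2), $6\le L_t\le\eta_t$ and $\lambda_t\le3\eta_t$. Condition (4) is equivalent to $(\eta_t+L_t)\lambda_t/\eta_t^2\le L_t$, whose left hand side is at most 6. Also $\lambda_t$ is non decreasing, and $\alpha_t\lambda_t=(1+2/m_t)/(H\eta_t)$ is non increasing.

Initially $w_1=0$ and $W_1=\log|\mathbb U|\le\eta_1$. By (4), each term of the first sum in (5) is at most $e^{-L_1}$. By (9), the conclusion of Lemma 2 therefore fails with probability less than $\delta/100$. When it holds, Lemma 3 gives

$$D_T\le n\eta_T^2+\sum_{t\le T}\Big(\frac4{m_t}+\frac1{\eta_t^2}\Big)+H\Big(2+\log\frac{\eta_T}6\Big).$$

Here $1/\eta_t^2\le1/m_t$, and the last term is at most $n\eta_T^2$. ■

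### 1.2 Proof of the Regret Bound (cf. III-A)

**Proof of Theorem 4.** The optimal functions satisfy (3) with equality. In a fixed MDP they therefore form a comparator.

For $m_t=(1+t/n)^{1/3}$, note that $\lambda_t=(m_t+2)L_t$ and that $(m+2)/m^{1/3}$ is non decreasing for $m\ge1$. As $n\ge9$,

$$\log\frac{\lambda_{t+1}}{\lambda_t}\ge\frac19\log\Big(1+\frac1{t+n}\Big)\ge\frac1{10(t+n)}.$$

Hence the optimal functions also form a comparator under (6).

In both cases $R_T=D_T-\sum_{t\le T}\xi_t$, where

$$\xi_t=c_t+\gamma J_t(y_t)-Q_t(x_t,u_t).$$

Given the past and $u_t$, this variable is centred and lies in an interval of length $H$. The Azuma-Hoeffding inequality gives $-\sum_{t\le T}\xi_t\le H\sqrt{TL_T}$, except with probability at most $e^{-L_T}$. By (9), we may take a union bound over $T$. Moreover,

$$H\sqrt{TL_T}=\sqrt{H^2\eta_T\cdot T/m_T}\le n\eta_T^2+\sum_{t\le T}\frac1{m_t}.$$

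With Theorem 1 this proves (7).

For the stated schedule, $\sum_{t\le T}1/m_t\le\frac32n^{1/3}(T+n)^{2/3}$ and $n\eta_T^2=L_T^2n^{1/3}(T+n)^{2/3}$. Since $L_T^2\ge9$, (8) follows. ■

### 1.3 Proof of Almost Sure Convergence (cf. III-A1)

**Proof of Theorem 5.** We first bound the table, and then apply Lemmas 2 and 3 from a late starting time.

Let $K=\max\{\max_xw_1(x),\,2/(1-\gamma)\}$. Induction with Lemma 9 gives $0\le w_t\le K\eta_t$. Each update therefore increases an entry by at most $\alpha_tK\eta_t\le K$.

The probability that $\pi_t(u_t|x_t)<t^{-2}$ is at most $|\mathbb U|t^{-2}$. By the Borel-Cantelli lemma, from some time on only entries with $W_t\le K\eta_t+2\log t$ are updated. So $\limsup_t\max W_t/\eta_t\le K$ almost surely, and the events

$$G_s=\{\max W_s\le2K\eta_s\}$$

have probability tending to one.

Condition on the history before step $s$, and suppose that $G_s$ holds. For $t\ge s$, take

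$$L_t=2\log t,\qquad\lambda_t=\eta_t+3\log t+4K\eta_s .$$

For large $s$, the product $H\alpha_t\lambda_t(\eta_t+L_t)$ is at most $2H(2+4K)$, and hence at most $\lambda_t-\eta_t-L_t$. This is (4). For large $s$, the required monotonicity conditions also hold, and $\alpha_s\lambda_s\le1$. Thus

$$\frac{\lambda_s}{1+\alpha_s\lambda_s}\ge2K\eta_s+\frac{\eta_s}2 .$$

The failure probability (5) is then at most $Ne^{-\eta_s/2}+|\mathbb U|\sum_{t\ge s}t^{-2}$, which tends to zero as $s\to\infty$.

In the absence of failure, Lemma 3 gives $D_T=O(T^{2/3}\log T)$, because $1-\eta_t/\lambda_t=O(t^{-1/3}\log t)$. Letting $s\to\infty$ shows that this bound holds almost surely. Finally, $\sum_{t\le T}\xi_t=O(\sqrt{T\log T})$ almost surely, by the Azuma-Hoeffding inequality. ■

### 1.4 Proof of the Error Bound (cf. III-B)

**Proof of Theorem 6.** Put $\theta_t=\kappa L_t$ and write $z_+=\max\{z,0\}$. We show that

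$$\sum_{t\le T}(\lambda_t\Delta_t-\theta_t)_+\le9n\eta_T^3.\tag{14}$$

A step with $\Delta_t\ge2\kappa/m_t$ contributes at least $\theta_t>9$, so the theorem follows.

The ratio $\theta_t/\lambda_t$ is non increasing and $\Delta_t\le H$. If $\theta_T>H\lambda_T$, every term in (14) vanishes. We therefore assume $\theta_T\le H\lambda_T$.

*Good events.* Define

$$Y_t(x,u)=\lambda_tQ(x,u)-W_t(x,u),\qquad \bar Y_t(x)=\lambda_tJ(x)-w_t(x),\qquad g_t=-\log\pi_t(u_t|x_t).$$

Define also a table $M_t$, with $M_1=0$, which changes only at the visited pair, according to

$$M_{t+1}=(1-\alpha_t)M_t+\alpha_t\lambda_t\xi_t .$$

Each of the following holds for all $t$, except with probability at most $\delta/100$.

(i) $Y_t\ge0$. This was shown in the proof of Theorem 1, and it implies $0\le\bar Y_t\le(H-2)\lambda_t$.

(ii) $g_t\le L_t$. At time $t$ this fails with probability at most $|\mathbb U|e^{-L_t}$, so (9) applies.

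(iii) $M_t\ge-\sqrt HL_t$. Hoeffding's lemma bounds the conditional mean of $e^{-\alpha_t\lambda_t\xi_t/\sqrt H}$ by $e^{\alpha_t^2\lambda_t^2H/8}\le e^{9\alpha_t/8}$. By convexity, an update raises the conditional mean of $e^{-M/\sqrt H}$ by at most $\alpha_te^{9/8}\le1$. Now apply Lemma 10 and (9) to $\sum_{x,u}e^{-M_t/\sqrt H-L_t}$.

The rest of the argument is deterministic, on these three events.

*Recursion.* Substituting the definitions gives

$$d_t=Y_t(x_t,u_t)+g_t+\lambda_t\xi_t-2L_tc_t-\gamma\bar Y_t(y_t).$$

Let $V_t=Y_t+M_t$. At the visited pair the noise cancels, and

$$V_{t+1}\le(1-\alpha_t)V_t+\alpha_t\big(\gamma\bar Y_t(y_t)+4L_t\big)+H(\lambda_{t+1}-\lambda_t).\tag{15}$$

At every other pair, $V_{t+1}\le V_t+H(\lambda_{t+1}-\lambda_t)$. Since $4L_t\le2\lambda_t$, induction gives $V_t\le H\lambda_t$.

*Potential.* The sequence $\theta'_t=\theta_t-(1+\sqrt H)L_t$ is positive and non decreasing. Put

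$$\Phi_t=\sum_{x,u}(V_t(x,u)-\theta'_t)_+\le NH\lambda_t,\qquad a_t=(\bar Y_t(x_t)-\theta_t)_+ .$$

We have $Y_t(x_t,u_t)=\bar Y_t(x_t)+\lambda_t\Delta_t-g_t$. By (ii) and (iii),

$$(V_t(x_t,u_t)-\theta'_t)_+\ge(\bar Y_t(x_t)+\lambda_t\Delta_t-\theta_t)_+\ge a_t+(\lambda_t\Delta_t-\theta_t)_+ .$$

Next, (13) and $\alpha_t\lambda_tH\le1$ give $\bar Y_t(y_t)\le\bar Y_{t+1}(x_{t+1})+1$. Since $(1-\gamma)\theta_t=(6+\sqrt H)L_t$,

$$(\gamma\bar Y_t(y_t)+4L_t-\theta'_t)_+\le\gamma(\bar Y_{t+1}(x_{t+1})-\theta_t)_+\le a_{t+1}+\theta_{t+1}-\theta_t .$$

Applying the convexity of $z_+$ to (15) and inserting these two bounds, we find

$$(\lambda_t\Delta_t-\theta_t)_+\le\frac{\Phi_t-\Phi_{t+1}+NH(\lambda_{t+1}-\lambda_t)}{\alpha_t}+(a_{t+1}-a_t)+(\theta_{t+1}-\theta_t).$$

Sum this over $t<T$. By summation by parts, the fractions total at most $2NH\lambda_T/\alpha_T$. The remaining terms total at most $a_T+\theta_T\le2H\lambda_T$, and the term $t=T$ of (14) is at most $H\lambda_T$. The whole sum is therefore at most $3NH\lambda_T/\alpha_T\le9n\eta_T^3$. ■

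### 1.5 Proof of the Lower Bound (cf. III-C)

**Proof of Theorem 7.** Set

$$p=\frac2H,\qquad\epsilon=\frac1{10}\Big(\frac N{HT}\Big)^{1/3},\qquad\ell=\lceil20T\epsilon\rceil .$$

The assumptions give $\epsilon\le1/(10H)$ and $\ell\le40T\epsilon$. Hence $3\ell\le T$ and $\ell H\epsilon^2\le N/25$.

*Construction.* Each step costs 1 and ends the episode with probability $p_t(x_t,u_t)$. Whether or not the episode ends, the next state is drawn uniformly and independently, as is $x_1$.

Divide time into blocks $k=1,2,\dots$ of length $3\ell$. For all $x$ and all $k\ge0$, draw independent uniform controls $v_k(x)$. At position $i$ of block $k$, let

$$p_t(x,u)=p+\epsilon\max\Big\{\min\{1,(2-i/\ell)_+\}\,\mathbf 1_{u=v_{k-1}(x)},\ \min\{1,i/\ell\}\,\mathbf 1_{u=v_k(x)}\Big\}.$$

Thus the new best control fades in during the first third of the block, and the old one fades out during the second. Freeze the MDP after the last block that fits within $T$ steps.

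At all times and states, $\max_up_t(x,u)=p+\epsilon$. Therefore

$$J_t\equiv J=\frac1{p+\epsilon}\in[H/3,H/2],\qquad Q_t=1+(1-p_t)J\in[J,H-2].$$

The probabilities change by at most $\epsilon/\ell$ per step, so $\log Q_t$ changes by at most $\epsilon/\ell\le1/(20T)$. As $T\ge n$, (6) holds.

*Information.* Fix a block $k$ and a state $x$. Condition on the earlier history and on all the drawn controls except $v_k(x)$. Let $P_u$ be the law of the block when $v_k(x)=u$. Let $P_0$ be its law when the second entry of the maximum is deleted at $x$.

These laws differ only through the steps which use $(x,u)$. For $r,r'\in[p,p+\epsilon]$, the Bernoulli KL divergence is at most $(r-r')^2/(r'(1-r'))\le H\epsilon^2$. State $x$ occurs $3\ell/|\mathbb X|$ times in expectation. By the chain rule,

$$\frac1{|\mathbb U|}\sum_u\mathrm{KL}(P_0\|P_u)\le\frac{3\ell H\epsilon^2}N\le\frac3{25}.$$

The state $x_t$ is independent of the preceding history. Pinsker's and Jensen's inequalities, applied to that history, give for every $t$ in the block

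$$\frac1{|\mathbb U|}\sum_uP_u(u_t=u\mid x_t=x)\le\frac1{|\mathbb U|}+\sqrt{\frac3{50}}<\frac34 .$$

In the last third of a block, every control other than $v_k(x_t)$ has loss $\epsilon J\ge\epsilon H/3$. These thirds contain at least $T/6$ steps. Averaged over the construction, the expected regret is thus at least

$$\frac T6\cdot\frac14\cdot\frac{\epsilon H}3=\frac{n^{1/3}T^{2/3}}{720}.$$

Some realisation of the $v_k$ attains at least this average. ■

### 1.6 Proof for Continuous Problems (cf. IV)

**Proof of Corollary 8.** The assumptions give $\mathbb E_t[c_t+\gamma j(y_t)\mid u_t=u]\le q(x_t,u)+2\zeta$. Since $c_t\ge1$, the table $q/(1-2\zeta)$ is a comparator. For this comparator, using $c_t\le2$ and setting $J^*(s_{t+1})=0$ at the end of an episode,

$$\sum_{t\le T}\big[c_t+\gamma J^*(s_{t+1})-J^*(s_t)\big]\le(1-2\zeta)D_T+6\zeta T .$$

Apply Theorem 1 to $D_T$. The left hand side differs from $R_T$ by a martingale, which is bounded as in 1.2. ■

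## 2 Other Lemmas

**Lemma 9.** *The value $w_{t+1}(x_t)$ lies between $w_t(x_t)$ and $w_t(x_t)+\alpha_td_t$. If $w_1\ge0$, $\eta_t\ge0$ and $\alpha_t\in(0,1]$, then $w_t\ge0$ for all $t$.*

*Proof.* Each partial derivative of $-\log\sum_ue^{-W(x,u)}$ lies in $[0,1]$, which gives the first claim. The second follows by induction, since

$$w_t(x_t)+\alpha_td_t=(1-\alpha_t)w_t(x_t)+\alpha_t(\eta_tc_t+\gamma w_t(y_t)).\qquad■$$

**Lemma 10.** *Let $Z_t\ge0$ be adapted, and let $\tau$ be a stopping time with $Z_\tau\ge1$ whenever $\tau<\infty$. Suppose that $\mathbb E_tZ_{t+1}\le Z_t+e_t$ on $\{t<\tau\}$, for constants $e_t\ge0$. Then $\Pr(\tau<\infty)\le\mathbb EZ_1+\sum_te_t$.*

*Proof.* For every $T$, we have $\Pr(\tau\le T)\le\mathbb EZ_{\min\{T,\tau\}}\le\mathbb EZ_1+\sum_{t<T}e_t$. Let $T\to\infty$. ■
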